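# Global Complexity with Effective Hessian Dimensionality: Matching Bounds and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, the number of oracle calls needed to minimize a composite objective $f_0+g$, where $g$ is any known strongly convex function and $f_0$ has condition number $\kappa$ and effective Hessian dimension at most $k$ on the initial sublevel set. For $k\le\log\kappa$ above an absolute constant, this number is $(2+\frac{\log\kappa}{k})^{\Theta(k)}$. Our first contribution is a randomized gradient method that attains the bound. It requires neither self-concordance nor a Lipschitz Hessian, and its oracle count is independent of the ambient dimension. Our second contribution is a matching lower bound, valid for derivatives of all orders and for self-concordant $f_0$ and $g$. Consequently, the complexity is $\kappa^{o(1)}$ if and only if $k=o(\log\kappa)$. Already for $k=O_\varepsilon(\log\kappa)$, every method needs $\kappa^{1/2-\varepsilon}$ calls, nearly as many as accelerated gradient descent. The effective dimension thus controls the cost of one sketched Newton step polynomially, but the global complexity only exponentially.

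## 1. Introduction

This paper concerns the composite problem
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\{f(x):=f_0(x)+g(x)\}.\tag{1}$$
The function $g$ is known, proper, closed and $\mu$-strongly convex, and it may encode constraints or a barrier. The expensive part $f_0:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, with $0\preceq\nabla^2f_0\preceq\kappa\mu I_d$ and $\kappa\ge2$. Given $x_0\in\mathbf{dom}\,g$, write $\Delta:=f(x_0)-f(x^*)$ and $\mathcal S(x_0):=\{f\le f(x_0)\}$. Lacotte, Wang and Pilanci (2021) measure the size of (1) by the effective dimension
$$\overline d_\mu:=\sup_{x\in\mathcal S(x_0)}d_\mu(x),\qquad d_\mu(x):=\operatorname{trace}\big(\nabla^2f_0(x)(\nabla^2f_0(x)+\mu I_d)^{-1}\big).$$

For self-concordant $f_0$ and $g$, they show that the Newton sketch (Pilanci & Wainwright, 2017) converges with a sketch size of about $\overline d_\mu$. This makes each step cheap. Their bound on the number of steps, however, contains a term proportional to $\Delta$, which their final complexity estimates treat as a constant. In empirical risk minimization and in barrier methods, $\Delta$ grows with the sample size or with the barrier weight.

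We ask whether the effective dimension also controls the number of steps. Two special cases suggest a bound polynomial in $\overline d_\mu$ and logarithmic in everything else. For a quadratic $f_0$, one sketch is valid everywhere. If $f_0$ varies only along a fixed low-dimensional subspace, a cutting-plane method applies. In general, however, the directions of large curvature change from point to point.

**Contributions.** Let $\mathcal N(k,\kappa)$ be the minimax number of oracle calls needed to reduce the gap by a constant factor when $\overline d_\mu\le k$. We prove that, for $k\ge7$ and large $\kappa$,
$$\boxed{\ \log\mathcal N(k,\kappa)\asymp\min\Big\{k\log\Big(2+\frac{\log\kappa}{k}\Big),\ \log\kappa\Big\}.\ }\tag{2}$$

The upper bound (Theorem 1) uses only values and gradients of $f_0$. For fixed $k$, it gives linear convergence with a polylogarithmic dependence on $\kappa$, for every $g$ and in every dimension.

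The lower bound (Theorem 2) applies to exact and sketched Newton methods alike. It rules out any complexity polynomial in $\overline d_\mu$, $\log\kappa$, $\log d$ and $\log\Delta$, even when $g$ is a quadratic plus the logarithmic barrier of an explicit polytope. It also shows that a power of $\Delta$ is unavoidable for self-concordant problems with $\overline d_\mu=\mathcal O(\log\Delta)$.

**Other related works.** Accelerated proximal gradient descent needs $\mathcal O(\sqrt\kappa)$ calls per constant-factor reduction (Beck & Teboulle, 2009). Path-following lowers the gap dependence of Newton's method to about $\sqrt\Delta$ (Dvurechensky & Nesterov, 2018). Cutting-plane methods pay a factor $d$; see Halbey et al. (2026) for a recent version with linear minimization oracles.

The closest upper bound known to us is that of Gladin (2026), who replaces $d$ by the dimension of a *fixed* unknown subspace that nearly contains the gradients. Cartis et al. (2025) also assume a fixed subspace. Liu et al. (2023) and Doikov et al. (2024) allow varying eigenspaces, but their bounds depend polynomially on a regularity constant of the Hessian. Marteau-Ferey et al. (2019) treat generalized self-concordant losses with a quadratic $g$.

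Our algorithm combines generalized conditional gradient steps (Bach, 2015), re-optimization over stored directions (von Hohenbalken, 1977), contraction of the domain (Doikov & Nesterov, 2023), and stabilization by random linear perturbations (Kalai & Vempala, 2005; Abernethy et al., 2014). The recursion and the bound on its depth are new.

Our lower bound starts from the classical maximum of shifted linear forms, with an extra term that neutralizes distant queries (Nemirovski & Yudin, 1983; Nemirovski, 1994). It is smoothed locally, as in Guzmán & Nemirovski (2015) and Agarwal & Hazan (2018). The new point is a choice of slopes and domain that keeps the Hessian rank logarithmic in the number of forms. Our explicit polytope borrows the variable-by-variable polynomial test of Lund et al. (1992).

### 1.1. Notations and background

Norms are Euclidean, $\log$ is the natural logarithm, and $C$ denotes absolute constants.

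A query at $x\in\mathbb R^d$ returns the germ of $f_0$ at $x$, and hence all its derivatives and any Hessian sketch. We define $\mathcal N(k,\kappa)$ as the least $N$ with the following property. For all $d,\mu,g,x_0$, some randomized method with at most $N$ queries achieves error at most $\Delta/20$ with probability at least $1/2$, for every $f_0$ as above with $\overline d_\mu\le k$.

The Gaussian width of a bounded set $E$ is $\mathcal W(E):=\mathbb E\sup_{x\in E}\langle Z,x\rangle$, where $Z\sim N(0,I_d)$. It is additive under Minkowski sums, and $\operatorname{diam}E\le\sqrt{2\pi}\,\mathcal W(E)$.

We use two classical facts.

- **(F1)** A concave function that varies by at most $U$ on an $n$-dimensional cube can be maximized to accuracy $\epsilon$ with $\mathcal O(n^2\log(2+nU/\epsilon))$ values and gradients, by the ellipsoid method (Nemirovski & Yudin, 1983).
- **(F2)** Every convex body $\mathcal K\subset\mathbb R^d$ has a $\nu$-self-concordant barrier $b$ with $\nu=\mathcal O(d)$. For a polytope given by $\nu$ inequalities, the logarithmic barrier is $\nu$-self-concordant. In both cases $b(\frac{x+x'}2)\le b(x)+\nu\log2$ for $x\in\operatorname{int}\mathcal K$ and $x'\in\mathcal K$ (Nesterov & Nemirovskii, 1994, Chapter 2).

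### 1.2. Organization of the paper

Section 2 collects three tools. Section 3 presents the algorithm, and Section 4 gives the lower bound and the resulting characterization. All proofs are in the Appendix.

## 2. Preliminaries

Fix a current iterate $y\in\mathcal S(x_0)$ with gap $\Delta_y:=f(y)-f(x^*)>0$. The *atom* of $x\in\mathbf{dom}\,g$ is $[x]:=(x-y,\ g(x)-g(y),\ 1)$. A *move* $v=(\bar v,c(v),m(v))$ is a nonnegative combination of atoms. We call $m(v)$ its *mass*, and
$$G(v):=f_0(y)-f_0(y+\bar v)-c(v)$$
its *gain*. The gain is concave, and $G([x])=f(y)-f(x)$.

**Lemma 1 (Moves).**

(a) *If $m(v)\le1$, then $f(y+\bar v)\le f(y)-G(v)$.*

(b) *For each move $v\ne0$, there is a move $v^+$ with $\bar v^+=\bar v$, $m(v^+)=2m(v)$ and $c(v^+)\le c(v)-\mu\|\bar v\|^2/(4m(v))$.*

(c) *Let $f(x')\le f(y)$ and $u:=\nabla f_0(x')$. Let $\xi$ be the atom of $\operatorname{argmin}_x\{\langle u,x\rangle+g(x)\}$, and set $W:=-\langle u,\bar\xi\rangle-c(\xi)$. Then $-\langle u,\bar v\rangle-c(v)\le Wm(v)$ for all moves $v$, and*
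$$\mu\|\bar\xi\|^2\le2\min\{W,(\kappa+1)^2\Delta_y\}.$$
*For $x'=y$, the value $W_y:=W$ satisfies $\Delta_y\le W_y\le(\kappa+1)^3\Delta_y$.*

The next lemma shows that a random tilt makes sets of near-maximizers narrow at every scale, with no loss in the dimension.

**Lemma 2 (Gaussian tilt).** *Let $\varphi:Q\to\mathbb R$ and $X:Q\to\mathbb R^d$ be bounded maps on a nonempty set $Q$, and let $\sigma,\zeta>0$. Let $N_Z$ be the set of points at which $\varphi+\sigma\langle Z,X\rangle$ is within $\zeta$ of its supremum. Then*
$$\mathbb E\,\mathcal W(X(N_Z))\le\sqrt{2\zeta\,\mathcal W(X(Q))/\sigma}.$$

**Lemma 3 (Box subproblems).** *Let $F$ be concave and $C^2$ on a box $A\subset\mathbb R^n$, with $|e^\top\nabla^2F(a)e|\le\beta$ for $a\in A$ and $e\in A-A$. Let $a^0\in A$. With $\mathcal O(n^2\log(2+n\beta/\epsilon))$ values and gradients, one can find $a\in A$ such that $F(a)\ge F(a^0)$ and $\langle\nabla F(a),a'-a\rangle\le\epsilon$ for all $a'\in A$. In particular, $a$ is $\epsilon$-optimal.*

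## 3. Effective dimension recursive search

Let $1\le k\le\log\kappa$ and $\overline d_\mu\le k$. We set
$$n_*:=\lfloor2k\rfloor+1,\quad L:=5\log_2(16\kappa),\quad P:=(33L/n_*)^{n_*},\quad R_0:=P^{-25},\quad M:=2^{34}.$$
Then $n_*\le L\le P\le(2+\frac{\log\kappa}k)^{Ck}$.

A *subproblem of depth $n$* stores moves $z_1,\dots,z_n$ of unit mass, whose coefficients $a$ range over a box $A=\prod_i[0,B_i]$. Write $V(a):=\sum_ia_iz_i$ and $X(a):=\sum_ia_i\bar z_i$. The objective is
$$\Phi(a,v):=G(V(a)+v)-\hat p\,m(v)+\ell(a),$$
where $v$ is a move, $\hat p\ge0$ is a price per unit mass, and $\ell$ is affine. The subproblem also specifies:

- a start $a^0\in A$ with $\Phi(a^0,0)=0$;
- a radius $R>0$ with $R+\sum_iB_i\le R_0$;
- a slope $\lambda>0$ and a width parameter $\chi>0$.

We put
$$\tau:=\lambda R,\qquad Q:=\{(a,v):a\in A,\ m(v)\le R,\ \Phi(a,v)\ge-\tau\},$$
and write $X(Q):=\{X(a):(a,v)\in Q\}$. We use three terms.

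- A *solution* is a point of $Q$ with $\Phi(a,v)\ge\tau$ or $a\in\partial A$. For $n=0$, the boundary $\partial A$ is empty.
- The subproblem is *promising* if $\Phi\ge2M\tau$ somewhere on $Q$.
- It is *admissible* if $n=0$, or if $G(V(a)+v)\ge0$ on $Q$ and $\mathcal W(X(Q))^2\le\chi\tau/\mu$.

The search maintains a move $z$ and aims to maintain an upper bound on its objective that is affine in the mass. To improve either one, it stores $z$ as a further direction and recurses with a smaller radius. Random tilts keep the near-optimal sets narrow. At depth $n_*$, a narrow near-optimal set must reach $\partial A$, since otherwise $\nabla^2f_0$ would have $n_*$ large eigenvalues at some point.

---

**Algorithm 1: Search**

1. If $n=n_*$, maximize $\Phi(\cdot,0)$ to accuracy $\tau/2$ on each facet of $A$. Return a solution if one is found, and fail otherwise.
2. Draw $Z\sim N(0,I_d)$. Set $\sigma:=\frac1{40}\sqrt{\mu\tau/\chi}$, $s:=\min\{R,R_0/(4\kappa)\}$ and
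$$\widetilde\Phi(a,v):=\Phi(a,v)+\sigma\langle Z,X(a)-X(a^0)\rangle.$$
3. Obtain $a$ from Lemma 3 with $F=\widetilde\Phi(\cdot,0)$ and $\epsilon=\lambda s$. If $G(V(a))<0$, fail.
4. Obtain $\xi,W$ from Lemma 1(c) at $x'=y+X(a)$. Set $w:=W-\hat p$, $p:=w/4$ and $h:=\widetilde\Phi(a,0)+\lambda s$. Set $z:=s\xi$ if $w>M\lambda$, and $z:=0$ otherwise.
5. If $\widetilde\Phi(a,z)\ge2\tau$ or $a\in\partial A$, stop: return $(a,z)$ if it is a solution, and fail if it is not.
6. If $w\le M\lambda$, fail.
7. Set $r:=(\widetilde\Phi(a,z)-p\,m(z)-h)/w$, $t:=\log_2(R/r)$ and $B:=t^2r$. If $m(z)\ge B$, go to step 11.
8. Form the *child* subproblem by storing $\hat z:=z/m(z)$. It has box $A\times[0,B]$, start $(a,m(z))$, and
$$\Phi'((a',b),v):=\widetilde\Phi(a',b\hat z+v)-p\,(b+m(v))-h-wr,$$
$$R':=r/2,\qquad\lambda':=w/(8M),\qquad\chi':=t^{24}\chi.$$
Run Search on it $\lceil2t\rceil$ times independently.
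9. If all runs fail, *flatten*: set $h\leftarrow h+\frac9{16}wr$, then $w\leftarrow\frac34w$, then $p\leftarrow w/4$. Go to step 5.
10. Take a returned solution $((a',b),v)$. If $b=0$, fail. Otherwise set $a\leftarrow a'$ and $z\leftarrow b\hat z+v$.
11. If $m(z)\ge B$, *cut the price*: $p\leftarrow p-2w/t^2$. In either case, go to step 5.

---

**Algorithm 2: Outer loop.** Start from $y=x_0$ and repeat the following steps.

1. Compute $W_y$. If $W_y\le\delta$, return $y$.
2. For $i=0,\dots,\lceil\log_2(2M(\kappa+1)^3)\rceil$, run Search at depth $0$ with $\Phi=G$, $R=\chi=R_0$ and $\lambda=2^{-i}W_y$.
3. If any run returns a move, take the move $v$ of largest gain and set $y\leftarrow y+\bar v$.

---

**Theorem 1 (Global linear convergence).** *Let $1\le k\le\log\kappa$ and $\overline d_\mu\le k$. For a suitable absolute constant $C$, set $\mathcal B:=(2+\frac{\log\kappa}k)^{Ck}$. Each iteration of Algorithm 2 uses at most $\mathcal B$ evaluations of $f_0$, $\nabla f_0$, $g$ and $u\mapsto\operatorname{argmin}_x\{\langle u,x\rangle+g(x)\}$. Unless it stops, it produces a point $y^+$ with $f(y^+)\le f(y)$ and*
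$$\mathbb E[\Delta_{y^+}\mid y]\le(1-1/\mathcal B)\,\Delta_y.$$
*Any returned point is $\delta$-accurate. For $\delta\le\Delta$ and $p_0\le1/2$, with probability at least $1-p_0$, the algorithm stops within*
$$\Big(2+\frac{\log\kappa}k\Big)^{\mathcal O(k)}\log\frac{\Delta}{\delta p_0}$$
*evaluations.*

The method stores $\mathcal O(k)$ vectors, as does a sketch of size $k$. It can also run without knowledge of $k$. The stopping test is valid for every guess, so one can interleave $\mathcal O(\log\kappa)$ guesses, and the bound absorbs this overhead. For self-concordant problems, one can take $\delta=1$ and then switch to the Newton sketch, whose first phase now has length $\mathcal O(1)$.

## 4. Lower bounds with effective dimensionality

**Theorem 2 (Oracle lower bounds).**

(i) *If $\kappa\ge C$ and $7\le k\le\frac12\log\kappa$, then $\mathcal N(k,\kappa)\ge(\frac{\log\kappa}k)^{k/24}$.*

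(ii) *For each $\varepsilon\in(0,1/2)$, there is $C_\varepsilon$ such that $\mathcal N(k,\kappa)\ge\kappa^{1/2-\varepsilon}$ whenever $\kappa\ge C_\varepsilon$ and $k\ge C_\varepsilon\log\kappa$.*

*In the hard instances, $f_0$ and $g$ are self-concordant, $g$ is a quadratic plus a barrier, and $d_\mu(x)\le k$ throughout $\mathbf{dom}\,g$. The same bounds hold for reaching error $1$. One may further require either of the following.*

(A) *Both $d$ and $\Delta$ are at most $\kappa^C$.*

(B) *The barrier is the logarithmic barrier of an explicit polytope, and $d$, $\Delta$ and the number of inequalities are at most $\kappa^{C\log\kappa}$.*

The instances are indexed by trees. The notation of this construction is independent of Section 3.

Fix integers $q,s,D\ge1$, and let $\Gamma_j:=(2(q+1)s)^j$. Each node $t$ has an *offset* $o_t$ and a *level* $h_t$. The tree $\mathcal T_0$ is a single node with offset and level $0$. We build $\mathcal T_{j+1}$ as follows.

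1. List $(q+1)s$ *items* in $s$ consecutive groups. Each group consists of $q$ copies of $\mathcal T_j$, followed by one new node of offset $0$.
2. Give the new node of group $e\in\{1,\dots,s\}$ the level $sj+e$. Its children are the roots of the copies in its group and, if $e>1$, the new node of group $e-1$.
3. Number the items from $0$, and add $2i\Gamma_j$ to all offsets in item $i$.

Let $\Gamma:=\Gamma_D$ and $H:=sD$. The offsets of $\mathcal T_D$ are distinct integers in $[0,\Gamma)$. Number its nodes $1,\dots,T$ by increasing offset, so that $(qs)^D\le T\le\Gamma$. A parent has a larger number and a larger level than its children. The root is $T$, at level $H$.

Call a pair $(t,t')$ *shielded* if $t$ has a proper ancestor $m$ with $o_m\le\frac12(o_t+o_{t'})-1$.

**Lemma 4 (Unshielded sets are small).** *A set of nodes of $\mathcal T_D$ with no shielded pair has at most $1+(2q+3)D$ elements.*

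**Lemma 5 (Hiding bodies).** *Let $\eta\in(0,1/2)$. There are a fixed convex body $\mathcal K\subset\{\|x\|\le2\sqrt T\}$, independent random symbols $\omega_1,\dots,\omega_T$, and orthonormal vectors $u_t=u_t(\omega_1,\dots,\omega_t)$ with the following properties.*

(a) *For $x\in\mathcal K$, we have $-\eta\le\langle u_t,x\rangle\le1+\eta$. If $m$ is an ancestor of $t$, then also $\langle u_m,x\rangle\le\langle u_t,x\rangle+\eta$.*

(b) *$\sum_tu_t\in\mathcal K$.*

(c) *$\mathbb E[\langle u_t,x\rangle^2\mid\omega_1,\dots,\omega_{t-1}]\le\eta\|x\|^2$ for every $x\in\mathbb R^d$.*

*One can take $d\le(T/\eta)^C$. Alternatively, one can take an explicit polytope with at most $T(2Hq/\eta)^{C(H+q)}$ variables and inequalities.*

We attach a linear form along $u_t$ to each node, with a slope that at least halves from child to parent. Property (c) forces a method to discover these forms one at a time. Property (a) prevents the two forms of a shielded pair from being active together, so Lemma 4 bounds the Hessian rank.

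### 4.1. Minimax complexity guarantees

**Theorem 3 (Logarithmic threshold).** *Relation (2) holds with absolute constants for all $k\ge7$ and $\kappa\ge C$. Let $\kappa\to\infty$ with $k=k(\kappa)\ge7$. Then $\mathcal N(k,\kappa)=\kappa^{o(1)}$ if and only if $k=o(\log\kappa)$. If $k/\log\kappa\to\infty$, then $\mathcal N(k,\kappa)=\kappa^{1/2+o(1)}$.*

*Table 1. Steps or oracle calls needed to reduce the gap by a constant factor. The two Newton-type rows assume self-concordance and $\Delta\ge1$.*

| Method | Complexity |
|---|---|
| Accelerated proximal gradient | $\mathcal O(\sqrt\kappa)$ |
| Cutting planes | $\widetilde{\mathcal O}(d)$ |
| Newton, Newton sketch | $\mathcal O(\Delta)$ |
| Path-following | $\widetilde{\mathcal O}(\sqrt\Delta)$ |
| Algorithm 2, $1\le k\le\log\kappa$ | $(2+\frac{\log\kappa}k)^{\mathcal O(k)}$ |
| Any method, $7\le k\le\log\kappa$ | at least $(2+\frac{\log\kappa}k)^{\Omega(k)}$ |
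| Any method, $k\ge C_\varepsilon\log\kappa$ | at least $\kappa^{1/2-\varepsilon}$ |

The constants in Theorem 1 are very large, so we offer it as a complexity result and make no claim of practical speed. Theorem 2 is a worst-case statement over $g$, for methods that access $f_0$ through its derivatives. It does not cover quadratic or separable $g$, or methods that read a data matrix directly.

## A. Proof of main results

### A.1. Proof of Lemma 1

(a) If $m(v)\le1$, then $y+\bar v$ is a convex combination of $y$ and the points defining $v$. Hence $g(y+\bar v)\le g(y)+c(v)$.

(b) Put $m:=m(v)$ and $x:=y+\bar v/m$, so that $c(v)\ge m(g(x)-g(y))$. Take $v^+:=2m\,[\frac{x+y}2]$, and use $g(\frac{x+y}2)\le\frac12(g(x)+g(y))-\frac\mu8\|x-y\|^2$.

(c) Let $x$ be the minimizer. Its optimality gives the first claim, and strong convexity gives $\mu\|\bar\xi\|^2\le2W$. The minimizer is a $\frac1\mu$-Lipschitz function of $u$, and it equals $x^*$ for $u=\nabla f_0(x^*)$. Therefore $\|x-x^*\|\le\kappa\|x'-x^*\|$. Both $x'$ and $y$ lie within $\sqrt{2\Delta_y/\mu}$ of $x^*$, which gives the other bound on $\bar\xi$.

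For $x'=y$, convexity gives $\Delta_y=G([x^*])\le W$. Smoothness gives $W\le G(\xi)+\frac{\kappa\mu}2\|\bar\xi\|^2\le(\kappa+1)^3\Delta_y$. ∎

### A.2. Proof of Lemma 2

Let $S(\gamma):=\sup_Q(\varphi+\langle\gamma,X\rangle)$, and let $Z'$ be an independent copy of $Z$. For $s>0$,
$$S(\sigma Z+sZ')\ge S(\sigma Z)-\zeta+s\sup_{N_Z}\langle Z',X\rangle.$$
The vector $\sigma Z+sZ'$ has the law of $\sigma'Z$, where $\sigma\le\sigma'\le\sigma+s^2/(2\sigma)$. Moreover, $S(\sigma'Z)\le S(\sigma Z)+(\sigma'-\sigma)\sup_Q\langle Z,X\rangle$. Taking expectations yields
$$\mathbb E\,\mathcal W(X(N_Z))\le\frac\zeta s+\frac s{2\sigma}\mathcal W(X(Q)).$$
It remains to optimize over $s$. ∎

### A.3. Proof of Lemma 3

We may assume that $\beta\ge\epsilon$ and, after rescaling, that $A$ is the unit cube. By Cauchy–Schwarz for $-\nabla^2F$, each partial derivative varies by at most $\beta$ on $A$. A coordinate whose partial derivative at $a^0$ exceeds $\beta$ in absolute value can therefore be fixed at its optimal endpoint. On the remaining face, $F$ varies by at most $2n\beta$.

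Use (F1) to find an $\frac{\epsilon^2}{2\beta}$-optimal point, and let $a$ be the better of this point and $a^0$. Given $a'\in A$, move from $a$ toward $a'$ by the fraction $\epsilon/\beta$. This shows
$$\frac\epsilon\beta\langle\nabla F(a),a'-a\rangle-\frac{\epsilon^2}{2\beta}\le\frac{\epsilon^2}{2\beta},$$
which is the claim. ∎

### A.4. Proof of Theorem 1

We use Lemmas 6 and 8 of Appendix B. By Lemma 6, an iteration costs $P^{\mathcal O(1)}$ evaluations. By Lemma 1(c), one of the slopes tried satisfies $\frac{\Delta_y}{4M}\le\lambda\le\frac{\Delta_y}{2M}$. That subproblem is promising, because
$$G(R_0[x^*])\ge R_0\Delta_y\ge2M\tau.$$
By Lemma 8, it yields a gain of at least $\tau$ with probability at least $1/2$. Every returned move has positive gain. Lemma 1(a) therefore gives $f(y^+)\le f(y)$ and
$$\mathbb E[\Delta_{y^+}\mid y]\le\Big(1-\frac{R_0}{8M}\Big)\Delta_y.$$
The stopping test implies $\Delta_y\le\delta$, and it is passed once $\Delta_y\le\delta/(\kappa+1)^3$. Markov's inequality gives the final bound, in which the extra factor $\log\kappa\le P$ is absorbed. ∎

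### A.5. Proof of Lemma 4

We show that the bound grows by at most $2q+3$ from $\mathcal T_j$ to $\mathcal T_{j+1}$. Call the root of an item its *top*.

Let $t$ be a non-top node of item $i$, and let $t'$ lie in a later item. The top $m$ of item $i$ satisfies
$$o_m\le(2i+1)\Gamma_j-1\le\tfrac12(o_t+o_{t'})-1,$$
so $(t,t')$ is shielded. All non-top nodes of the set therefore lie in one copy of $\mathcal T_j$, where the induction hypothesis applies.

Now let $t,t'$ be the tops of items $i$ and $i'\ge i+2q+3$. The parent of $t$ is a new node with offset at most $2(i+q+1)\Gamma_j$, whereas $\frac12(o_t+o_{t'})\ge(2i+2q+3)\Gamma_j$. This pair is also shielded. Hence the set contains at most $2q+3$ tops. ∎

### A.6. Proof of Lemma 5

In both constructions, $\mathbb R^d$ is an orthogonal sum of $T$ blocks, and $u_t$ lies in block $t$. The symbols are uniform on an alphabet of size $\ell$.

**Polynomial dimension.** Take $\ell:=\lceil2/\eta\rceil$. Assign unit vectors to the $\ell^t$ words of length $t$, with pairwise inner products at most $\eta/4$ in absolute value. By Hoeffding's inequality, random sign vectors achieve this in dimension $\mathcal O(\eta^{-2}T\log\ell)$. Let $u_t$ be the vector of $(\omega_1,\dots,\omega_t)$. Let $\mathcal K$ be the closed $\frac\eta4$-neighborhood of the convex hull of all possible sums $\sum_tu_t$.

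Each $x\in\mathcal K$ is within $\eta/4$ of the mean of these sums under some distribution on words. Up to an error of $\eta/2$, the number $\langle u_t,x\rangle$ is the probability of the prefix $(\omega_1,\dots,\omega_t)$ under that distribution. This probability is nonincreasing in $t$, which proves (a).

Property (b) is immediate. Given the earlier symbols, the $\ell$ candidates for $u_t$ have a Gram matrix of norm at most $1+\ell\eta/4$, which proves (c).

**Explicit polytope.** Take a prime $\ell$ between $H(q+1)/\eta$ and twice that number, and use the field $\mathbb F_\ell$ as the alphabet. For a tuple $c=(c_0,\dots,c_j)$, write $c(\alpha):=\sum_ic_i\alpha^i$.

Let node $t$ have children $t_1,\dots,t_j$, where $j\le q+1$, and let $\beta=(\beta_0,\dots,\beta_{h_t-1})\in\mathbb F_\ell^{h_t}$. Write $\beta^i$ for the first $h_{t_i}$ entries of $\beta$, and $\alpha_i:=\beta_{h_{t_i}}$ for the next entry. Define recursively
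$$c^t_\beta:=\big(\omega_t,\ c^{t_1}_{\beta^1}(\alpha_1),\dots,c^{t_j}_{\beta^j}(\alpha_j)\big).$$
The polytope has variables $x_{t,\beta,c}\ge0$ for $c\in\mathbb F_\ell^{j+1}$, subject to
$$\sum_cx_{t,\beta,c}\le1,\qquad\sum_{c:\,c_i=e}x_{t,\beta,c}\le\sum_{c':\,c'(\alpha_i)=e}x_{t_i,\beta^i,c'}\quad(1\le i\le j,\ e\in\mathbb F_\ell).$$
These constraints do not depend on $\omega$. The point $x_{t,\beta,c}=2^{-1-h_t}\ell^{-1-j}$ satisfies all of them strictly.

Let $\rho_t\in[0,1]$ be the average of $x_{t,\beta,c^t_\beta}$ over $\beta$. Apply the second constraint with $e=c^{t_i}_{\beta^i}(\alpha_i)$, and average over $\beta$. Two distinct polynomials of degree at most $q+1$ agree at no more than $q+1$ points. Hence $\rho_t\le\rho_{t_i}+(q+1)/\ell$. A path toward the root has at most $H$ edges, so these errors sum to at most $\eta$.

Finally, multiply the coordinates of block $t$ by $\ell^{-h_t/2}$, so that each block has norm at most $1$. Let $u_t$ be the normalized indicator of $\{(t,\beta,c^t_\beta)\}_\beta$. In the rescaled coordinates $\langle u_t,x\rangle=\rho_t$, which proves (a). The sum $\sum_tu_t$ corresponds to the feasible point $x_{t,\beta,c}=\mathbf 1\{c=c^t_\beta\}$, which proves (b). Different values of $\omega_t$ give vectors with disjoint supports, which proves (c). ∎

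### A.7. Proof of Theorem 2

**The instance.** Set $W:=16\Gamma2^H\ge32T$, $w_t:=2^{-h_t}W$ and $\eta:=W^{-5}$. Take $\mathcal K$ and the $u_t$ from Lemma 5. Define
$$y_t(x):=-o_t-w_t\langle u_t,x\rangle\quad(1\le t\le T),\qquad y_0(x):=2W\sqrt{T+\|x\|^2}-8W\sqrt T.$$
Let $\Psi(y):=\mathbb E\max_{0\le t\le T}(y_t+\zeta_t)$, where the $\zeta_t$ are independent with a fixed smooth density supported in $[0,\frac14]$.

The function $\Psi$ is smooth, convex and nondecreasing, and $\max y\le\Psi(y)\le\max y+\frac14$. Call an index $t$ *active* if $y_t\ge\max y-\frac14$. Deleting inactive indices from the maximum does not change the germ of $\Psi$.

The derivative $\partial_t\Psi$ is the probability that $t$ attains the maximum. Thus $\nabla^2\Psi$ has bounded diagonal entries, nonpositive off-diagonal entries and zero row sums, so $\|\nabla^2\Psi\|\le C$. Differentiating the density twice shows that all third partial derivatives are bounded by $C$.

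Consequently $F(x):=\Psi(y(x))$ is convex. Since the $u_t$ are orthonormal, the chain rule gives $\|\nabla^2F\|\le CW^2$ and $|D^3F[e,e,e]|\le CW^5\|e\|^3$.

Let $b$ be a barrier for $\mathcal K$ from (F2), normalized to have minimum $0$, and let $x_0$ be its minimizer. Set
$$f_0(x):=\mu F(x)+\frac\mu{2d}\|x\|^2,\qquad g(x):=\frac\mu2\|x\|^2+b(x),\qquad\mu:=C'W^{10}d^3+2\nu.$$
The function $g$ is self-concordant. So is $f_0$ for a large absolute constant $C'$, because $\nabla^2f_0\succeq\frac\mu dI_d$. Also $\nabla^2f_0\preceq C_1W^2\mu I_d$ for an absolute constant $C_1$. Neither $g$ nor $x_0$ depends on $\omega$.

**Effective dimension.** Let $x\in\mathcal K$. Since $w_T=16\Gamma$, we have $y_T\ge-18\Gamma$, while $y_0\le-3W$. So index $0$ is inactive.

Let $(t,t')$ be shielded by $m$. Using $w_m\le w_t/2$ and Lemma 5(a),
$$w_m\langle u_m,x\rangle\le\frac{w_t}2(\langle u_t,x\rangle+\eta)+\frac{w_{t'}}2(\langle u_{t'},x\rangle+\eta).$$
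Hence $y_m\ge\frac12(y_t+y_{t'})+1-W\eta$, so $t$ and $t'$ cannot both be active. By Lemma 4, $\nabla^2F(x)$ has rank at most $1+(2q+3)D$. The remaining eigenvalues of $\nabla^2f_0(x)$ equal $\mu/d$. Therefore
$$d_\mu(x)\le2+(2q+3)D.\tag{3}$$

**Objective values.** On $\mathcal K$, the two quadratic terms sum to at most $4\Gamma\mu$, and $-18\Gamma\le F\le1$. Thus $\Delta\le23\Gamma\mu$. At the midpoint of $x_0$ and $\sum_tu_t$, we have $F\le-8\Gamma+\frac12$ and $b\le\mu/2$. Thus $f(x^*)\le-3\Gamma\mu$.

If $\langle u_T,x\rangle\le\frac1{8W}$, then $f(x)\ge\mu y_T(x)\ge-\Gamma\mu$. Every such point has error at least $2\Gamma\mu>\max\{1,\Delta/12\}$.

**Hiding.** Fix the random choices of a method that makes $T-1$ queries $x_1,\dots,x_{T-1}$ and outputs $x_T$. Consider a modified run in which query $t$ is answered using only $y_0,\dots,y_t$ in the maximum. In this run, $x_t$ depends only on $\omega_1,\dots,\omega_{t-1}$.

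By Lemma 5(c) and Markov's inequality, the following event fails with probability at most $T^2\cdot64W^2\cdot81T\eta<1/6$:
$$|\langle u_{t'},x_t\rangle|\le\frac1{8W}\quad\text{for all }t\le t'\text{ such that }\|x_t\|\le9\sqrt T.$$
On this event, every index $t'>t$ is inactive at $x_t$. Indeed, if $\|x_t\|\le9\sqrt T$, then $y_t-y_{t'}\ge3/4$. Otherwise $y_0\ge W\|x_t\|+1\ge y_{t'}+1$.

The modified run therefore coincides with the true run. Its output lies outside $\mathcal K$ or satisfies $\langle u_T,x_T\rangle\le\frac1{8W}$. By averaging, some $\omega$ makes the randomized method fail with probability at least $5/6$. Hence at least $T\ge(qs)^D$ queries are needed.

**Parameters for (i).** Take $q=1$, $D=\lfloor(k-2)/5\rfloor\ge k/12$ and $s=\lfloor\frac{\log\kappa}k\rfloor\ge\sqrt{\frac{\log\kappa}k}$. The right side of (3) is at most $k$. Moreover $W=16(4s2^s)^D\le16\cdot8^{sD}$, so $C_1W^2\le256C_1\kappa^{0.84}\le\kappa$ for large $\kappa$. Finally, $T\ge s^D\ge(\frac{\log\kappa}k)^{k/24}$.

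**Parameters for (ii).** Take $s=1$, and fix $q$ such that $q\ge(4q+4)^{1-\varepsilon}$. Then $W=16(4q+4)^D$. Let $D$ be the largest integer with $C_1W^2\le\kappa$. The right side of (3) is $\mathcal O_\varepsilon(\log\kappa)$. For some $c_\varepsilon>0$ and all large $\kappa$,
$$T\ge q^D\ge c_\varepsilon\kappa^{(1-\varepsilon)/2}\ge\kappa^{1/2-\varepsilon}.$$

In both cases $W\le\kappa$, and $H+q=\mathcal O(\log\kappa)$ for large $\kappa$. The two bodies of Lemma 5 then give (A) and (B). ∎

### A.8. Proof of Theorem 3

After $j$ steps, accelerated proximal gradient descent has error at most $2\kappa\mu\|x_0-x^*\|^2/(j+1)^2$ (Beck & Teboulle, 2009). This is at most $4\kappa\Delta/(j+1)^2$, so $\mathcal N(k,\kappa)=\mathcal O(\sqrt\kappa)$.

For $k\le\log\kappa$, run $\mathcal O(\mathcal B)$ iterations of Algorithm 2 with $\delta=0$. Markov's inequality gives $\mathcal N(k,\kappa)=\mathcal O(\mathcal B^2)$. This proves the upper bound in (2).

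The lower bound is Theorem 2(i) for $k\le\frac12\log\kappa$, and it follows by monotonicity in $k$ for larger $k$. The remaining claims follow from (2), Theorem 2(ii) and the bound $\mathcal O(\sqrt\kappa)$. ∎

## B. Auxiliary results

An *iteration* of Search is a pass that reaches step 7. Primes denote the data of the child, so that $\tau'=wr/(16M)$. The first lemma holds for every outcome of the random choices.

**Lemma 6 (Size of the recursion).** *In every call of Search generated by Algorithm 2,*
$$R_0(1+\hat p/\lambda)\le\chi\le1/33.\tag{4}$$
*After step 4, we always have $h\ge0$, $\widetilde\Phi(a,z)\ge0$ and $m(z)\le R$. Each iteration satisfies*
$$0<wr<2\tau,\qquad t\ge33,\qquad4B\le R,\qquad\tfrac3{16}w\le p\le\tfrac14w.\tag{5}$$
*For each $u>0$, at most $2^{41}u$ iterations of a call have $t\le u$. A call of depth $0$ uses $P^{\mathcal O(1)}$ evaluations in total.*

*Proof.* We argue by induction on the depth. Relation (4) holds at depth $0$.

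**Initialization.** Step 3 gives $\widetilde\Phi(a,0)\ge0$. Suppose that $w>M\lambda$. By (4), $W=w+\hat p\le w/R_0$. Smoothness and Lemma 1(c) give
$$\widetilde\Phi(a,s\xi)\ge\widetilde\Phi(a,0)+sw-\kappa s^2W\ge\widetilde\Phi(a,0)+\tfrac34sw.$$
If $s=R$, the call stops at step 5. Otherwise, its first iteration has $r\ge s/4=R_0/(16\kappa)$.

**Iterations.** As long as $h,p\ge0$, steps 5 and 6 imply $wr<2\tau$ and $w>M\lambda$. Hence $t\ge33$ and $4B=4t^22^{-t}R\le R$. In particular $B+R'\le R$, so the child is a valid subproblem. Step 10 preserves $m(z)\le R$ and gives $\widetilde\Phi(a,z)\ge h+wr-\tau'\ge0$.

Every iteration other than the last is of one of three types.

- It flattens. The price does not increase, and the new $r$ is at least $\frac7{12}r$.
- It cuts the price. The new $r$ is at least $r-\tau'/w+2r\ge2r$.
- It does neither. The child's solution is then not on the boundary of its box, so $\Phi'\ge\tau'$. The new $r$ is at least $(1+\frac1{16M})r$.

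Between flattenings, $r$ increases and each cut at least doubles it. The cuts therefore sum to at most $2w\sum_{j\ge33}j^{-2}\le w/16$. This proves (5) inductively.

An iteration with parameter $t$ has $w<2^{t+1}\lambda$, so at most $3t$ flattenings occur from then on. Each lowers $\log_2r$ by at most $1$. Every other non-final iteration raises $\log_2r$ by at least $\frac1{16M}$. Since $r<R$ throughout, at most $64Mt+3t+1\le2^{41}t$ iterations remain. Applying this to the first iteration with $t\le u$ proves the counting claim.

**Radii and widths.** The first iteration has $t\le\log_2(16\kappa)$. By the bound on flattenings, $r\ge R_0(16\kappa)^{-4}$ throughout. So every call has radius at least $R_02^{-L}$.

Since $R'/R=2^{-t-1}$, the values of $t$ along a chain of $n\le n_*$ nested calls sum to at most $L$. Their product is at most $(L/n)^n\le P$. Hence $\chi'\le R_0P^{24}\le1/33$.

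Next, $\lambda'>\lambda/8$ and $\hat p'=\hat p+p$ give
$$1+\hat p'/\lambda'\le(2M+1)(1+\hat p/\lambda)\le t^{24}(1+\hat p/\lambda).$$
This proves (4) for the child.

**Cost.** A call makes $\mathcal O(u^2)$ direct recursive calls with $t\le u$. Summing over all its direct recursive calls gives $\sum(R'/R)^\theta\le C\theta^{-2}$ for $\theta\in(0,1]$. Since all radii are at least $R_02^{-L}$, there are at most $2^{\theta L}(C\theta^{-2})^n$ calls of depth $n$. Taking $\theta=n_*/L$ gives $P^{\mathcal O(1)}$ calls in all.

The test in step 3 ensures that Lemma 1(c) applies to every atom used. Hence Lemma 3 applies with $\beta=2(\kappa+1)^3W_y$. All tolerances are at least $W_y2^{-\mathcal O(L)}$, because $\lambda'>\lambda/8$ and $\log P=\mathcal O(L)$. Each call therefore makes $\mathcal O(L^3)$ evaluations of its own. ∎

**Lemma 7 (Maximal depth).** *On an admissible subproblem of depth $n_*$ satisfying (4), Search returns a solution.*

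*Proof.* It suffices to show that some $a\in\partial A$ has $\Phi(a,0)\ge-\tau/2$. Let $a^*$ maximize
$$J(a):=\Phi(a,0)+\tfrac\mu2\|X(a)-X(a^0)\|^2$$
over the compact set $\{a\in A:\Phi(a,0)\ge-\tau\}$. By admissibility, the quadratic term is at most $\pi\chi\tau<\tau/2$ on this set. Since $J(a^0)=0$, we get $\Phi(a^*,0)>-\tau/2$.

If $a^*\in\partial A$, we are done. If $X$ has a nonzero kernel, then $\Phi(\cdot,0)$ is affine along it, and we can move from $a^*$ to $\partial A$ without decreasing $\Phi$.

In the remaining case, $X$ is injective and $a^*$ is an unconstrained local maximum of $J$. At $x=y+X(a^*)$, this gives $e^\top\nabla^2f_0(x)e\ge\mu\|e\|^2$ for all $e$ in the $n_*$-dimensional range of $X$. Hence $d_\mu(x)\ge n_*/2>k$. But admissibility and Lemma 1(a) give $x\in\mathcal S(x_0)$, a contradiction. ∎

**Lemma 8 (Success probability).** *On an admissible and promising subproblem generated by Algorithm 2, Search returns a solution with probability at least $1/2$.*

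*Proof.* We use downward induction on the depth, starting from Lemma 7.

**The tilt is small.** Let $\mathcal E_1$ be the event that $|\widetilde\Phi-\Phi|\le\tau/2$ on $Q$. We have $\mathbb E\sup_Q|\widetilde\Phi-\Phi|\le2\sigma\mathcal W(X(Q))\le\tau/20$, so $\mathbb P(\mathcal E_1)\ge9/10$. On $\mathcal E_1$,
$$m(v)\le R\ \text{ and }\ \widetilde\Phi(a,v)\ge0\quad\Longrightarrow\quad(a,v)\in Q\ \text{ and }\ G(V(a)+v)\ge0.\tag{6}$$
Indeed, if $(a,v)\notin Q$, the segment from $(a^0,0)$ to $(a,v)$ contains a point with $\Phi=-\tau$. There $\widetilde\Phi\le-\tau/2$, contrary to the concavity of $\widetilde\Phi$. The claim on $G$ follows from admissibility if $n\ge1$, and from $\widetilde\Phi=G$ if $n=0$.

**Near-optimal sets are narrow.** For integers $i,j\ge1$, put $\rho_j:=2^{-j}R$ and $\zeta_{ij}:=2^i\lambda\rho_j$. Let $N_{ij}$ be the set of $\zeta_{ij}$-approximate maximizers of $\widetilde\Phi$ on $Q\cap\{m(v)\le\rho_j\}$. This domain does not depend on $Z$, so Lemma 2 gives $\mathbb E\,\mathcal W(X(N_{ij}))\le9\sqrt{\chi\zeta_{ij}/\mu}$. By Markov's inequality and a union bound, the event
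$$\mathcal E_2:=\Big\{\mathcal W(X(N_{ij}))\le270\,i^2j^2\sqrt{\chi\zeta_{ij}/\mu}\ \text{ for all }i,j\ge1\Big\}$$
has probability at least $9/10$. From now on, fix $Z$ in $\mathcal E_1\cap\mathcal E_2$.

**The invariant.** Say that an iteration *errs* if it flattens although its child is promising. We claim that, until an error occurs,
$$\widetilde\Phi(a',v)\le h+w\,m(v)\quad\text{for all }a'\in A\text{ and all moves }v.\tag{7}$$
After step 4, this follows by linearizing the concave function $\widetilde\Phi$ at $(a,0)$ and using Lemmas 1(c) and 3. Only flattening changes $h$ or $w$.

Suppose that the child is not promising. Concavity along segments from its start gives $\Phi'\le2M\lambda'(R'+m(v))$ for moves of any mass. Taking $b=0$ and using $p\le w/4$, we obtain
$$\widetilde\Phi(a',v)\le h+\tfrac98wr+\tfrac12w\,m(v).$$
The average of this inequality and (7) is exactly (7) for the updated $h$ and $w$.

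**The child is admissible whenever (7) holds.** Let $((a',b),v)\in Q'$, and put $v':=b\hat z+v$. Then
$$m(v')\le2B,\qquad\widetilde\Phi(a',v')\ge h+wr-\tau'\ge h.\tag{8}$$
By (6), $(a',v')\in Q$ and the total gain is nonnegative. It remains to bound the width.

Choose $i,j$ with $w\le2^i\lambda<2w$ and $2B\le\rho_j<4B$. By (5), we have $1\le i\le2t$, $1\le j\le t$ and $\zeta_{ij}\le8wB=128Mt^2\tau'$. By (7) and (8), $(a',v')\in N_{ij}$. On $\mathcal E_2$,
$$\mathcal W(X(N_{ij}))\le2^{31}t^5\sqrt{\chi\tau'/\mu}.$$

To control the new direction, let $e$ be the displacement of the move $b\hat z$, and suppose that $b>0$. Replace $b\hat z$ by $(b\hat z)^+$ in $v'$, using Lemma 1(b). The mass stays below $3B$, and $\widetilde\Phi$ increases by at least $\mu\|e\|^2/(4b)-\hat pb$. Comparing (7) with (8), and then using (4) and $r\le R_0$, we get
$$\mu\|e\|^2\le4B^2(3w+\hat p)\le12t^4\,r(1+\hat p/\lambda)\,wr\le192Mt^4\chi\tau'.$$
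So all these vectors $e$ lie in one segment of length at most $2^{21}t^2\sqrt{\chi\tau'/\mu}$. The set $X'(Q')$ is contained in the sum of this segment and $X(N_{ij})$. Since $t\ge33$,
$$\mathcal W(X'(Q'))\le2^{32}t^5\sqrt{\chi\tau'/\mu}\le t^{12}\sqrt{\chi\tau'/\mu}=\sqrt{\chi'\tau'/\mu}.$$

**Errors are unlikely.** Condition on a past with no error. The child is then admissible, so by the induction hypothesis the iteration errs with probability at most $4^{-t}$. By Lemma 6, the sum of $4^{-t}$ over the iterations of any run is at most
$$\sum_{u\ge33}2^{41}(u+1)4^{-u}<\frac1{10}.$$
Hence, with probability at least $7/10$, both $\mathcal E_1$ and $\mathcal E_2$ hold and no iteration errs.

**Conclusion.** On this event, we check each place where the call could fail.

- Step 3 does not fail, by (6).
- Step 10 does not fail. For $b=0$ and $m(v)\le r/2$, inequality (7) gives $\Phi'\le-wr/2<-\tau'$, so such a point is not a solution.
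- Step 6 does not fail. Whenever it is reached, $h\le\widetilde\Phi(a,z)+\tau<3\tau$. If $w\le M\lambda$, then (7) gives $\Phi\le(M+4)\tau$ on $Q$, although the subproblem is promising.
- When the call stops at step 5, we have $(a,z)\in Q$ by (6). Either $a\in\partial A$, or $\widetilde\Phi(a,z)\ge2\tau$ and hence $\Phi(a,z)\ge\tau$. So $(a,z)$ is a solution.

The call terminates by Lemma 6, and it therefore returns a solution. ∎
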